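# Sharp bounds on the cost of multiple norms in the contraction analysis of switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study switched systems whose modes contract in different norms, with Jacobians bounded by $L$ and transaction coefficients at most $e^{\varepsilon}$, $0<\varepsilon\le1$. Under a dwell time $\Delta$, the criterion of Lu and di Bernardo subtracts $\varepsilon/\Delta$ from the contraction rate. We prove that in dimension $n\ge2$ the true worst-case loss is, up to absolute constants,
$$\min\{\varepsilon/\Delta,\ L\varepsilon^{1/2},\ Ln^{1/3}\varepsilon^{2/3}\}.$$
The last two bounds hold under arbitrary switching and are certified by one explicit norm. For $K\ge2$ linear modes the same law holds with $\min\{n,K\}$ in place of $n$. Matching examples are constructed for all these parameter values. The improvement for few modes requires linearity: two smooth nonlinear modes in dimension $O(\varepsilon^{-1/2})$ can lose a rate of order $L\varepsilon^{1/2}/\log(2/\varepsilon)$.

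## 1. Introduction

Entrainment, state estimation and synchronisation all require the trajectories of a system to approach one another. Contraction theory establishes this property from a negative bound on a matrix measure of the Jacobian (Lohmiller & Slotine, 1998; Russo, di Bernardo & Sontag, 2010). For a switched system, such a bound gives incremental stability under every switching signal, provided one norm serves for all modes (di Bernardo, Liuzza & Russo, 2011).

Lu and di Bernardo (2015) let each mode have its own norm. Each switch is then charged the logarithm of the *transaction coefficient* between the two norms involved, as in the average dwell-time theorem of Hespanha and Morse (1999). Della Rossa and Tanwani (2024) have since characterised the systems that admit Lyapunov certificates of this form.

These two criteria do not fit together. If the norms coincide, switching costs nothing. If they differ by a factor $e^\varepsilon$, however close to one, the cost under a dwell time $\Delta$ is $\varepsilon/\Delta$, which is unbounded as $\Delta\to0$.

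Related work on fast switching concerns mostly linear systems. It includes second-order approximation of switching signals (Pietrus & Veliov, 2009), discretisation of Lyapunov exponents (Mejstrik & Protasov, 2024), and expansions and commutator bounds for periodic switching (Monmarché, Schreiber & Strickler, 2024; Mallik & Chopra, 2026). To our knowledge, none of these works determines the loss of rate that given transaction coefficients can cause.

This paper determines that loss up to absolute constants, for Jacobians bounded by $L$ and $0<\varepsilon\le1$. Put
$$\psi_d(\varepsilon)=\min\{\varepsilon^{1/2},\,d^{1/3}\varepsilon^{2/3}\}.$$
Theorem 1 merges any number of norms on $\mathbb R^n$ into one, at a cost of at most $40L\psi_n(\varepsilon)$ in all matrix measures. The square-root part of this bound is elementary; the substance is the exponent $2/3$ together with the factor $n^{1/3}$. Theorem 2 replaces $n$ by the number of modes when these are linear. Theorem 3 shows that these bounds, combined with $\varepsilon/\Delta$, are optimal in all parameters simultaneously. Theorem 4 shows that two nonlinear modes in high dimension already attain the square-root bound up to a logarithm.

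## 2. Preliminaries

Consider the system
$$\dot x=f(x,r(t)),\qquad x\in\mathbb R^n. \tag{1}$$
The signal $r$ is a right-continuous staircase function with values in a set $\Xi$. It has finitely many switches $N(t_0,t)$ in each interval $(t_0,t)$. It has *dwell time* $\Delta$ if consecutive switches are at least $\Delta$ apart.

Each $k\in\Xi$ carries a norm $|\cdot|_k$. The same symbol denotes the induced matrix norm. The matrix measures and transaction coefficients are
$$\mu_k(A)=\lim_{h\to0+}\frac{|I+hA|_k-1}{h},\qquad \beta_{kl}=\sup_{|x|_k=1}|x|_l .$$
We write $\|\cdot\|$ for the Euclidean norm and use the following hypotheses.

- $\mathcal H_1$: The set $C\subset\mathbb R^n$ is convex and forward invariant. Each $f(\cdot,k)$ is continuously differentiable near $C$, and for all $x\in C$,
$$\mu_k\Big(\frac{\partial f}{\partial x}(x,k)\Big)\le\alpha_k,\qquad \Big|\frac{\partial f}{\partial x}(x,k)\Big|_k\le L.$$
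- $\mathcal H_2$: $\beta_{kl}\le e^{\varepsilon}$ for all $k,l\in\Xi$, where $0<\varepsilon\le1$.

One of the norms $|\cdot|_k$ is fixed as a reference and denoted by $|\cdot|_0$. Under $\mathcal H_2$, every matrix satisfies $|B|_0\le e^{2\varepsilon}|B|_k$.

**Definition 1.** System (1) is *incrementally uniformly exponentially asymptotically stable* ($\delta$UEAS) in $C$ under $r$ if there are $M,c>0$ such that all solutions in $C$ satisfy
$$|x(t)-y(t)|_0\le Me^{-c(t-t_0)}|x(t_0)-y(t_0)|_0,\qquad t\ge t_0 .$$

We use standard properties of matrix measures (Coppel, 1965). The function $\mu$ is sublinear, and $|\mu(A)|\le|A|$. For every $h>0$, $\mu(A)\le(|I+hA|-1)/h$. Moreover, $\mu(A)\le\alpha$ if and only if $|e^{tA}|\le e^{\alpha t}$ for all $t\ge0$. Finally, solutions of $\dot w=A(t)w$ satisfy Coppel's inequality
$$|w(t)|\le \exp\Big(\int_{t_0}^t\mu(A(s))\,ds\Big)|w(t_0)|.$$

## 3. A common matrix measure and contraction under arbitrary switching

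We begin with what the reference norm gives without modification. The next lemma is a routine Taylor estimate. For the related continuity of numerical radii under renorming, see Finet, Martín and Payá (2003).

**Lemma 1.** *Under $\mathcal H_2$, $\ \mu_0(A)\le\mu_k(A)+15\,\varepsilon^{1/2}|A|_k$ for all $k$ and $A$.*

**Proof.** Let $|A|_k=1$, $\alpha=\mu_k(A)$ and $0<h\le1$. Then
$$|I+hA|_k\le e^{h\alpha}+(e^h-1-h)\le1+h\alpha+2h^2 .$$
Since also $|I+hA|_k\le2$, passing to $|\cdot|_0$ adds at most $2(e^{2\varepsilon}-1)\le13\varepsilon$. Hence $\mu_0(A)\le\alpha+2h+13\varepsilon/h$. Take $h=\varepsilon^{1/2}$. ∎

Since $d^{1/3}\varepsilon^{2/3}=(d^2\varepsilon)^{1/6}\varepsilon^{1/2}$, we have
$$15\,\varepsilon^{1/2}\le30\,\psi_d(\varepsilon)\qquad\text{whenever } d^2\varepsilon\ge1/64. \tag{2}$$

For smaller $\varepsilon$ we smooth the reference norm. Let $B_k^\circ$ be the unit ball of the dual of $|\cdot|_k$. For an even integer $q\ge n$, define
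$$V_k(x)=\int_{B_k^\circ}(p^\top x)^q\,dp,\qquad |x|_*=\Big(\frac{V_0(x)}{\operatorname{vol}B_0^\circ}\Big)^{1/q}. \tag{3}$$
Up to normalisation, $|\cdot|_*$ is the support function of an $L_q$ centroid body (Lutwak & Zhang, 1997). Ahmadi, de Klerk and Hall (2019) used it to approximate norms by polynomials, and part (i) below is a simple form of their estimate.

**Lemma 2.** *(i) The function $|\cdot|_*$ is a norm, and $\frac14|x|_0\le|x|_*\le|x|_0$.*

*(ii) For all $k$, $A$ and $x\ne0$,*
$$\frac1q\,\frac{d}{dt}\log V_k(e^{tA}x)\Big|_{t=0}\le\mu_k(A)+\frac{2n}{q}|A|_k .$$

**Proof.** (i) The norm property and the upper bound are immediate. Choose $p_0\in B_0^\circ$ with $p_0^\top x=|x|_0$. The set $(p_0+B_0^\circ)/2$ lies in $B_0^\circ$, has relative volume $2^{-n}$, and has centroid $p_0/2$. Jensen's inequality on this set gives
$$|x|_*^q\ge2^{-n}(|x|_0/2)^q\ge(|x|_0/4)^q.$$

(ii) Let $\alpha=\mu_k(A)$. For $t\ge0$ we have $e^{tA^\top}B_k^\circ\subset e^{\alpha t}B_k^\circ$. A change of variables gives
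$$V_k(e^{tA}x)=e^{-t\operatorname{tr}A}\int_{e^{tA^\top}B_k^\circ}(p^\top x)^q\,dp\le e^{t[(n+q)\alpha-\operatorname{tr}A]}\,V_k(x).$$
Differentiate at $t=0$ and use $n\alpha-\operatorname{tr}A\le2n|A|_k$. ∎

Part (ii) controls $V_k$, whereas a common norm requires control of $V_0$. We compare the two at a point where $V_0$ grows fastest, because stationarity at that point makes the comparison much more accurate.

**Theorem 1.** *Under $\mathcal H_2$ there is a norm $|\cdot|_*$, depending only on $|\cdot|_0$ and $\varepsilon$, such that $\frac14|x|_0\le|x|_*\le|x|_0$ and*
$$\mu_*(A)\le\mu_k(A)+40\,\psi_n(\varepsilon)\,|A|_k\qquad\text{for all }k\in\Xi,\ A\in\mathbb R^{n\times n}. \tag{4}$$

**Proof.** If $n^2\varepsilon\ge1/64$, take $|\cdot|_*=|\cdot|_0$ and use Lemma 1 and (2).

Otherwise put $Q=(n/\varepsilon)^{2/3}$, so that $Q\ge16n^2$ and $Q\varepsilon\le1/4$. Let $q$ be the largest even integer not exceeding $Q$, and use the norm (3). Then $q\ge16n^2$, $q\ge Q/2$ and $4q\varepsilon\le1$.

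Fix $k$ and $A$ with $|A|_k=1$. By Lemma 2(i), both $|A|_*$ and $|A^2|_*$ are at most $b=4e^{2\varepsilon}<4.2$. The function
$$g(x)=\frac{d}{dt}\log|e^{tA}x|_*\Big|_{t=0}$$
is smooth and homogeneous of degree zero on $\mathbb R^n\setminus\{0\}$. Let $x$ be a point where it attains its maximum $\bar g$. Then $|e^{tA}|_*\le e^{\bar gt}$ for $t\ge0$, so $\mu_*(A)\le\bar g$.

For $j\in\{0,k\}$, let $\rho_j$ be the radial function of $B_j^\circ$. In polar coordinates,
$$V_j(x)=\frac1{n+q}\int_{\|\theta\|=1}(\theta^\top x)^q\rho_j(\theta)^{n+q}\,d\theta .$$
Let $\mathbb P_j$ be the probability measure on the sphere whose density is proportional to this integrand, and let $\mathbb E_j$ be its expectation. Define, almost everywhere,
$$Y=\frac{\theta^\top Ax}{\theta^\top x},\qquad Z=\frac{\theta^\top A^2x}{\theta^\top x}.$$
Then $\bar g=\mathbb E_0Y$, and Lemma 2(ii) reads
$$\mathbb E_kY\le\mu_k(A)+2n/q. \tag{5}$$
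Hölder's inequality gives $|\bar g|\le|A|_*\le b$ and $|\mathbb E_0Z|\le|A^2|_*\le b$.

The function $t\mapsto g(e^{tA}x)$, $t\in\mathbb R$, is maximal at $t=0$. Therefore
$$0=\frac1q\frac{d^2}{dt^2}\log V_0(e^{tA}x)\Big|_{t=0}=(q-1)\mathbb E_0Y^2+\mathbb E_0Z-q\bar g^2 .$$
Rearranging, and using $q\ge16$, we obtain
$$\mathbb E_0(Y-\bar g)^2=\frac{\bar g^2-\mathbb E_0Z}{q-1}\le\frac{b^2+b}{q-1}\le\frac{25}{q}. \tag{6}$$

By $\mathcal H_2$, $e^{-\varepsilon}\le\rho_k/\rho_0\le e^\varepsilon$. Hence the density $D=d\mathbb P_k/d\mathbb P_0$ satisfies
$$|\log D|\le2(n+q)\varepsilon\le4q\varepsilon\le1,$$
and so $|D-1|\le7q\varepsilon$. By (6) and the Cauchy–Schwarz inequality,
$$\bar g-\mathbb E_kY=\mathbb E_0\big[(1-D)(Y-\bar g)\big]\le35\,\varepsilon\sqrt q .$$
Combining this with (5) gives
$$\mu_*(A)-\mu_k(A)\le\frac{4n}{Q}+35\,\varepsilon\sqrt Q=39\,n^{1/3}\varepsilon^{2/3}=39\,\psi_n(\varepsilon).\qquad∎$$

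**Corollary 1.** *Suppose $\mathcal H_{1}$ and $\mathcal H_2$ hold. For every signal $r$, any two solutions in $C$ satisfy*
$$|x(t)-y(t)|_0\le8\exp\Big(\int_{t_0}^t\alpha_{r(s)}ds+\min\big\{\varepsilon N(t_0,t),\ 40L\psi_n(\varepsilon)(t-t_0)\big\}\Big)|x(t_0)-y(t_0)|_0 .$$
*In particular, if $\alpha_k\le-c$ for all $k$ and $c>40L\psi_n(\varepsilon)$, then (1) is $\delta$UEAS under every signal.*

**Proof.** The difference $w=x-y$ solves $\dot w=A(t)w$, where $A(t)$ is the mean of the Jacobian along the segment from $y(t)$ to $x(t)$. Thus $\mu_{r(t)}(A(t))\le\alpha_{r(t)}$ and $|A(t)|_{r(t)}\le L$.

Apply Coppel's inequality between switches, $\mathcal H_2$ at each switch, and $\mathcal H_2$ again at both ends. This is the argument of Lu and di Bernardo, and it gives the first term of the minimum with prefactor $e^{2\varepsilon}<8$. Coppel's inequality in $|\cdot|_*$, together with (4), gives the second term with prefactor $4$. ∎

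The estimate does not require the $\alpha_k$ to be negative, so it also covers systems with unstable modes.

**Remark 1.** For two familiar classes of norms the loss is smaller. Suppose that all norms are quadratic, or that all are diagonally weighted $L_p$ norms with the same $p$. Then $|x|_k=|\Theta x|_0$ for a matrix $\Theta$ with $|\Theta^{\pm1}-I|_0\le e^\varepsilon-1$. The matrix $B=\Theta A\Theta^{-1}$ satisfies $\mu_0(B)=\mu_k(A)$ and $|B|_0=|A|_k$. Hence
$$\mu_0(A)-\mu_k(A)\le|\Theta^{-1}B\Theta-B|_0\le(e^{2\varepsilon}-1)|A|_k .$$
The fractional powers of $\varepsilon$ therefore cannot be observed within these classes.

## 4. Switched linear systems and optimality of the bounds

We now consider
$$\dot x=A_{r(t)}x,\qquad \Xi=\{1,\dots,K\}. \tag{7}$$
Here the dimension can be replaced by the number of modes. The proof compares an arbitrary signal with a random signal that has few switches. Its separation of terms with distinct and repeated indices follows the analysis of randomised product formulas by Childs, Ostrander and Su (2019).

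**Theorem 2.** *Suppose $\mathcal H_2$ holds and $|A_k|_k\le L$ for $k=1,\dots,K$. Then, whatever the dimension, there is a norm $|\cdot|_*$ such that*
$$\mu_*(A_k)\le\mu_k(A_k)+30L\psi_K(\varepsilon),\qquad k=1,\dots,K .$$

**Proof.** By Lemma 1 and (2) we may assume $K^2\varepsilon<1/64$. Put
$$B_k=\frac{A_k-\mu_k(A_k)I}{3L},\qquad h=(\varepsilon/K)^{1/3},\qquad T=Kh\le\tfrac14 .$$
Then $\mu_k(B_k)=0$ and $|B_k|_0\le1$. Let $\Phi$ be the transition matrix of $\dot x=B_{r(t)}x$ over $[0,T]$, for an arbitrary signal $r$.

Partition $[0,T)$ into $J\le2K$ sets $E_j$, of measures $0<h_j\le h$, such that $r$ has a constant value $k_j$ on $E_j$. This is possible because a mode used for a total time $T_k$ needs $\lceil T_k/h\rceil$ sets.

Draw independent points $\tau_j$, each uniform in $E_j$. Form a new signal by applying mode $k_j$ for an uninterrupted time $h_j$, in increasing order of the $\tau_j$. Its transition matrix $\Psi$ is a product of $J$ matrices, each a contraction in its own norm. Hence
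$$|\Psi|_0\le e^{(J+1)\varepsilon}\le e^{3K\varepsilon}.$$

The Peano–Baker series of $\Phi$ is
$$\Phi=\sum_{s\ge0}\ \sum_{j_1,\dots,j_s}a_{j_1\dots j_s}B_{k_{j_s}}\cdots B_{k_{j_1}},\qquad a_{j_1\dots j_s}=\operatorname{vol}\{t_1<\dots<t_s:\ t_i\in E_{j_i}\}.$$
The matrix $\mathbb E\Psi$ has a similar expansion, with coefficients $b_{j_1\dots j_s}\ge0$. If the indices are distinct, then
$$b_{j_1\dots j_s}=h_{j_1}\cdots h_{j_s}\,\mathbb P(\tau_{j_1}<\dots<\tau_{j_s})=a_{j_1\dots j_s}.$$
Also $a_{jj}=b_{jj}=h_j^2/2$. The two series thus differ only in terms of order $s\ge3$ with a repeated index. In either series, the coefficients of these terms of order $s$ sum to at most
$$\frac1{s!}\binom s2\Big(\sum_jh_j^2\Big)T^{s-2}\le\frac{hT^{s-1}}{2(s-2)!}.$$
It follows that $|\Phi-\mathbb E\Psi|_0\le hT(e^T-1)\le2hT^2$, and
$$|\Phi|_0\le\exp(3K\varepsilon+2hT^2)=e^{\lambda T},\qquad\lambda=5K^{1/3}\varepsilon^{2/3}.$$

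Consequently the transition matrix $\Phi_r(t)$ of any signal over $[0,t]$ satisfies $|\Phi_r(t)|_0\le e^{T}e^{\lambda t}$. As in Rota and Strang (1960), set
$$|x|_*=\sup_{r,\ t\ge0}e^{-\lambda t}|\Phi_r(t)x|_0 .$$
This is a norm with $\mu_*(B_k)\le\lambda$. Therefore $\mu_*(A_k)\le\mu_k(A_k)+15L\psi_K(\varepsilon)$. ∎

The next theorem shows that only the numerical constants in these bounds can be improved. It is known that worst-case growth may be approached only under infinitely fast switching; see, for example, Agrachev and Motta (2023). Our example has this character, and it also forces the signal to cycle through many modes.

**Theorem 3.** *Let $n,K\ge2$, $0<\varepsilon\le1$ and $L,\Delta>0$. Put $d=\min\{n,K\}$ and*
$$c=2^{-14}\min\{\varepsilon/\Delta,\ L\psi_d(\varepsilon)\}.$$
*There are matrices $A_1,\dots,A_K\in\mathbb R^{n\times n}$ and norms satisfying $\mathcal H_2$ such that*
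$$|A_k|_k\le L,\qquad\mu_k(A_k)\le-c ,$$
*while, for some periodic signal with dwell time $\Delta$, system (7) has a solution with $\|x(t)\|\ge e^{ct}$ for all $t\ge0$.*

**Proof.** Set
$$m=\min\{d,\lfloor2\varepsilon^{-1/2}\rfloor\}\ge2,\qquad h=\tfrac14(\varepsilon/m)^{1/3},\qquad\lambda=\tfrac14mh^2 .$$
Then
$$mh\le\tfrac12,\qquad mh^3=\varepsilon/64,\qquad mh^2\ge\psi_d(\varepsilon)/16. \tag{8}$$

**The modes.** We work in the $m$-dimensional space of pairs $x=(a,y)$, where $a\in\mathbb R$, $y\in\mathbb R^m$ and $\sum_jy_j=0$. For $k=1,\dots,m$ let $b_k=e_k-\frac1m(1,\dots,1)^\top$ and
$$G_k(a,y)=(-b_k^\top y,\ ab_k-y).$$
Then $\|b_k\|\le1$ and $\|G_k\|\le2$. In every mode,
$$\frac d{dt}\log\|x\|=-\frac{\|y\|^2}{\|x\|^2}. \tag{9}$$

**The norms.** For $x\ne0$ let $w=ay/\|x\|^2$, and define
$$g(s)=m\int_0^s(h^2-u^2)_+\,du,\qquad W_k(x)=\sum_{j\ne k}g(w_j),\qquad U_k(x)=\|x\|e^{W_k(x)}.$$
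With $U_k(0)=0$, the function $U_k$ is even and homogeneous of degree one. Since $|g|\le\frac23mh^3$, (8) gives
$$|W_k|\le\tfrac1{24},\qquad|W_k-W_l|\le\tfrac43mh^3\le\varepsilon. \tag{10}$$

We differentiate along $\dot x=G_kx$. By homogeneity it suffices to do so at a point with $\|x\|=1$, where
$$\dot w=b_k-(1-2\|y\|^2)w-\|y\|^2b_k-(b_k^\top y)y .$$
For $j\ne k$ this yields
$$\dot w_j\le\Big(-\frac1m+|w_j|\Big)+\Big(\frac{\|y\|^2}m+\|y\|\,|y_j|\Big).$$
We have $0\le g'\le mh^2$, and $g'(w_j)=0$ unless $|w_j|\le h\le1/(2m)$. Using also $\|w\|\le\|y\|$, we find
$$\dot W_k\le-\frac12\sum_{j\ne k}(h^2-w_j^2)_++mh^2(1+\sqrt m)\|y\|^2\le-\frac{(m-1)h^2}2+\|y\|^2 .$$
Together with (9), this shows that $U_k(e^{tG_k}x)\le e^{-\lambda t}U_k(x)$ for $t\ge0$.

The function $U_k$ need not be convex, so we put
$$|x|_k=\inf\Big\{\sum_iU_k(x^i):\ x=\sum_ix^i\Big\},$$
where the sums are finite. By (10), this is a norm lying between $e^{-1/24}\|x\|$ and $e^{1/24}\|x\|$, and $\beta_{kl}\le e^\varepsilon$. Applying $e^{tG_k}$ to each term of a decomposition gives $\mu_k(G_k)\le-\lambda$. Also $|G_k|_k\le2e^{1/12}$.

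**The signal.** Let $r$ run cyclically through $1,\dots,m$, spending a time $\delta=h/12$ in each mode. Since $\sum_kb_k=0$, the function $Y(t)=\int_0^tb_{r(s)}ds$ is periodic, and its entries lie in $[-\delta,\delta]$. Thus $\|Y\|\le\eta:=\sqrt m\,\delta\le1/24$.

Start at $(a,y)=(1,0)$ and put $z=y/a$. Then
$$\frac d{dt}(z-Y)=-(z-Y)-Y+(b_r^\top z)z,\qquad z(0)=Y(0)=0 .$$
As long as $\|z\|\le3\eta$, variation of constants gives $\|z\|\le2\eta+9\eta^2<3\eta$. Hence $a$ never vanishes, and $\|z\|\le3\eta$ for all $t\ge0$. By (9),
$$\|x(t)\|\ge e^{-9\eta^2t}=e^{-\lambda t/4}.$$

**Scaling.** Let $\omega=\min\{L/3,\ \delta/\Delta\}$ and $A_k=\omega(G_k+\frac\lambda2I)$. Then $|A_k|_k\le L$ and $\mu_k(A_k)\le-\omega\lambda/2$. The cyclic signal with intervals of length $\delta/\omega\ge\Delta$ produces a solution with $\|x(t)\|\ge e^{\omega\lambda t/4}$. By (8),
$$\frac{\omega\lambda}4=\min\Big\{\frac{Lmh^2}{48},\frac{mh^3}{192\Delta}\Big\}\ge\min\Big\{\frac{L\psi_d(\varepsilon)}{768},\frac{\varepsilon}{12288\,\Delta}\Big\}\ge c .$$
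If $K>m$, repeat some modes. If $n>m$, append coordinates obeying $\dot v=-\omega v$ and use the norms $\max\{|x|_k,\|v\|\}$. ∎

**Corollary 2.** *Fix $n\ge2$, $0<\varepsilon\le1$ and $L,\Delta>0$. Let $c^\star$ be the supremum of those $c$ for which some system satisfying $\mathcal H_1$ and $\mathcal H_2$, with all $\alpha_k\le-c$, fails to be $\delta$UEAS under some signal with dwell time $\Delta$. Then*
$$2^{-14}\Lambda\le c^\star\le40\Lambda,\qquad\Lambda=\min\{\varepsilon/\Delta,\ L\varepsilon^{1/2},\ Ln^{1/3}\varepsilon^{2/3}\}.$$
*For linear systems with $K\ge2$ modes, the same holds with $\min\{n,K\}$ in place of $n$.*

**Proof.** The upper bounds follow from Corollary 1, Theorem 2 and $N(t_0,t)\le1+(t-t_0)/\Delta$. The lower bounds follow from Theorem 3, taking $K=n$ in the first case. ∎

**Remark 2.** The charge $\varepsilon/\Delta$ thus has the correct order exactly when $L\Delta$ is at least of order $\max\{\varepsilon^{1/2},(\varepsilon/n)^{1/3}\}$. Moreover, for the system of Theorem 3, every norm $|\cdot|_*$ has $\max_k\mu_*(A_k)\ge c$. Taking $\Delta$ small shows that no other choice of common norm can improve the order of the bounds in Theorems 1 and 2.

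## 5. Switching between two nonlinear modes

By Theorem 2, two linear modes lose at most $38L\varepsilon^{2/3}$ in any dimension. This fails for nonlinear modes.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For all $0<\varepsilon\le1$ and $L>0$, there are two smooth vector fields and two norms on $C=\mathbb R^n$, with $n\le11\varepsilon^{-1/2}$, which satisfy $\mathcal H_1$ and $\mathcal H_2$ with*
$$\alpha_1=\alpha_2=-c_0L\,\frac{\varepsilon^{1/2}}{\log(2/\varepsilon)},$$
*and for which (1) has an unstable periodic solution under some periodic signal.*

We first construct two families of matrices that produce growth only if they alternate many times. Put
$$m=2\lceil\varepsilon^{-1/2}\rceil,\qquad h=\frac1m,\qquad\varepsilon'=\frac{h^2}{32}\le\varepsilon,\qquad\gamma=\frac h2-(m-1)\varepsilon'\in\Big(0,\frac14\Big].$$

A *word* of duration $t\ge0$ is a staircase function $w:[0,t)\to\{1,\dots,m\}$. Odd letters form class 1 and even letters form class 2. Let $N(w)$ be the number of changes of class in $w$, and let $t_j$ be the total time spent on letter $j$. Define
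$$\operatorname{Inv}(w)=\operatorname{area}\{(s,s'):\ s<s',\ w(s)>w(s')\},\qquad Z(w)=ht-\frac12\sum_jt_j^2-\operatorname{Inv}(w),$$
and
$$P(t)=\gamma+(t-1)^2(t-\gamma),\qquad F(w)=1+e^{-t}\big(Z(w)-P(t)\big).$$
Let $w_*$ be the word that uses the letters $1,\dots,m$ in order, each for a time $h$.

**Lemma 3.** *Every word satisfies $-1\le F(w)\le e^{\varepsilon'N(w)}$. Moreover, $F(w_*)\ge1+h/200$.*

**Proof.** Completing squares gives
$$Z(w)=\frac h2-\frac12\sum_j(t_j-h)^2-\operatorname{Inv}(w).$$
Call letter $j$ *light* if $t_j<h/2$, and *heavy* otherwise. Let $n_1$ be the number of light letters. Each of them contributes at least $h^2/8$ to $\frac12\sum_j(t_j-h)^2$.

For each heavy letter $j$, choose a time $\tau_j$ with $w(\tau_j)=j$ by which exactly half of $t_j$ has been spent. Let $n_2$ be the number of heavy pairs $i>j$ with $\tau_i<\tau_j$. Each such pair contributes at least $t_it_j/4\ge h^2/16$ to $\operatorname{Inv}(w)$.

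List the heavy letters in increasing order of $\tau_j$. This list is a subsequence of $w$, so it has at most $N(w)$ changes of class. It is obtained from $(1,\dots,m)$ by $n_1$ deletions and $n_2$ adjacent transpositions, and each such operation removes at most two changes of class. Therefore $2(n_1+n_2)\ge m-1-N(w)$, and
$$Z(w)\le\frac h2-\frac{h^2}{16}(n_1+n_2)\le\gamma+\varepsilon'N(w).$$

If $t\ge\gamma$, then $P(t)\ge\gamma$. If $t\le\gamma$, then $P(t)\ge t(1-t)^2\ge ht\ge Z(w)$. In both cases $Z(w)-P(t)\le\varepsilon'N(w)$, which proves the upper bound.

For the lower bound, use $Z(w)\ge-t^2/2$ and $P(t)\le\frac14+\max\{t,t^3\}$. These give
$$F(w)\ge1-2e^{-2}-\tfrac14-27e^{-3}>-1.$$
Finally, $Z(w_*)=h/2$ and $P(1)=\gamma$. Hence $F(w_*)=1+(m-1)\varepsilon'/e\ge1+h/200$. ∎

**Lemma 4.** *There are two norms on $\mathbb R^{m+5}$ satisfying $\mathcal H_2$, and matrices $G_1,\dots,G_{m+1}$, with the following properties. The odd index $m+1$ belongs to class 1.*

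*(i) If $j$ has class $k$, then $\mu_k(G_j)\le0$, and $|G_j|_k$ is bounded by an absolute constant.*

*(ii) Let $\eta=h/1000$. The schedule consisting of $w_*$, followed by $G_{m+1}$ for a time $\log(1/\eta)$, has a transition matrix of spectral radius at least $1+\eta$.*

**Proof.** Write $P'(t)=p_0+p_1t+p_2t^2$. For $j\le m$, let $S_j$ be the matrix of the following linear system in $(a_0,a_1,a_2,y,z)\in\mathbb R^3\times\mathbb R^m\times\mathbb R$:
$$\dot a_0=0,\quad\dot a_1=a_0,\quad\dot a_2=2a_1,\quad\dot y=a_0e_j,\quad\dot z=ha_0-\sum_{i\ge j}y_i-\sum_{i=0}^2p_ia_i .$$
Add one more coordinate $v$ and put $G_j=\operatorname{diag}(0,\ S_j-I)$. Let $\Phi(w)$ be the transition matrix of $\dot x=G_{w(t)}x$ over the word $w$.

The $S_j$ have $\ell^1$ operator norm at most $7$, and any product of four of them vanishes. By the Peano–Baker series, there is an absolute constant $M\ge1$ with $\|\Phi(w)\|_{\ell^1}\le M$ for all words.

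Let $x_\circ$ have $v=a_0=1$ and all other entries zero, and let $\ell(x)=v+z$. Integrating the system above, and using $P(0)=0$, gives
$$\ell(\Phi(w)x_\circ)=F(w),\qquad\ell(x_\circ)=1 .$$

Let $N_k(w)\ge N(w)$ count the changes of class after a letter of class $k$ has been prefixed to $w$. Define
$$|x|_k=\sup_w\ \max\Big\{e^{-\varepsilon'N_k(w)}|\ell(\Phi(w)x)|,\ \frac{\|\Phi(w)x\|_{\ell^1}}{2M}\Big\},$$
where the empty word is included. These norms lie between $\|x\|_{\ell^1}/(2M)$ and $M\|x\|_{\ell^1}$. Since $|N_1-N_2|\le1$, they satisfy $\mathcal H_2$. Prefixing a letter $j$ of class $k$ leaves $N_k$ unchanged, so $|e^{tG_j}x|_k\le|x|_k$ for $t\ge0$. This proves (i) for $j\le m$.

Lemma 3 gives $|x_\circ|_k\le1$, and the empty word gives $|\ell(x)|\le|x|_k$. Hence the projection $Rx=\ell(x)x_\circ$ satisfies $|R|_k\le1$. The matrix $G_{m+1}=R-I$ therefore satisfies (i) as well.

With $\Phi_*=\Phi(w_*)$, the transition matrix in (ii) is $\big((1-\eta)R+\eta I\big)\Phi_*$. A number $\rho\ge1$ is an eigenvalue of this matrix, with eigenvector $(\rho I-\eta\Phi_*)^{-1}x_\circ$, provided that
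$$H(\rho):=(1-\eta)\sum_{i\ge1}\eta^{i-1}\rho^{-i}\,\ell(\Phi_*^ix_\circ)=1 .$$
Applying Lemma 3 to $w_*$ and its repetitions gives
$$H(1+\eta)\ge\frac{(1-\eta)(1+5\eta)}{1+\eta}-\eta\ge1 .$$
The function $H$ is continuous and tends to zero at infinity. Hence $H(\rho)=1$ for some $\rho\ge1+\eta$. ∎

It remains to realise each class as a single autonomous vector field. We do this with a contracting clock driven by the switching signal.

**Proof of Theorem 4.** Repeat the schedule of Lemma 4(ii) with period $T=1+\log(1000m)>8$. Let $I_j\subset[0,T)$ be the interval on which $G_j$ is scheduled, and let $r(t)\in\{1,2\}$ be the class scheduled at time $t$. Put $c=\eta/(4T)$ and $\Omega=2\pi/T<1$.

**The clock.** On $\mathbb C\cong\mathbb R^2$, the equation $\dot\zeta=(i\Omega-c)\zeta+r(t)-1$ has the $T$-periodic solution
$$\zeta_*(t)=e^{i\Omega t}\int_{-\infty}^te^{-c(t-s)}e^{-i\Omega s}\,(r(s)-1)\,ds .$$
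The set where $r=2$ lies in $[0,1]+T\mathbb Z$ and has measure $1/2$ in each period. On this set $\cos\Omega s\ge1/2$. Thus
$$\operatorname{Re}\big(e^{-i\Omega t}\zeta_*(t)\big)\ge\frac14\sum_{j\ge2}e^{-jcT}\ge\frac1{2\eta}>\frac1\Omega .$$
It follows that $\arg\zeta_*$ gains exactly $2\pi$ in each period. Between switches its derivative is at least $\Omega-1/|\zeta_*|>0$. Hence $\zeta_*$ is injective on $[0,T)$.

Choose closed intervals $I_j'$ in the interiors of the $I_j$. The arcs $\zeta_*(I_j')$ are compact and disjoint. There are therefore smooth functions $\chi_j:\mathbb C\to[0,1]$, with disjoint compact supports, such that $\chi_j=1$ on $\zeta_*(I'_j)$. Put
$$B_k(\zeta)=\sum_{j\text{ of class }k}\chi_j(\zeta)G_j .$$
By Lemma 4(i), $\mu_k(B_k(\zeta))\le0$, and $|B_k(\zeta)|_k$ is bounded by an absolute constant.

The matrix $B_{r(t)}(\zeta_*(t))$ agrees with the scheduled matrix on $\bigcup_jI_j'$. The complement of this set in $[0,T)$ can be given arbitrarily small measure. Since $e^{cT}<1+\eta$, Lemma 4(ii) and continuity of the spectral radius allow us to fix the $I_j'$ so that
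$$\dot x=\big(B_{r(t)}(\zeta_*(t))-cI\big)x \tag{11}$$
has a Floquet multiplier of modulus greater than one.

**The vector fields.** For $\delta>0$, choose a smooth function $\theta:\mathbb R^{m+5}\to[0,1]$ that equals $1$ near the origin, vanishes for $\|x\|\ge\delta$, and satisfies $\|x\|\,\|\nabla\theta(x)\|\le\delta$. A function of $\log\|x\|$ with small slope will do. Define
$$f\big((x,\zeta),k\big)=\big(-cx+\theta(x)B_k(\zeta)x,\ \ (i\Omega-c)\zeta+k-1\big),\qquad k=1,2 .$$
We use the norms $\max\{|x|_k,|\zeta|\}$, which satisfy $\mathcal H_2$.

As $\delta\to0$, with everything else fixed, the Jacobian equals
$$\operatorname{diag}\big(\theta(x)B_k(\zeta)-cI,\ \ i\Omega-c\big)+O(\delta)$$
uniformly on the whole space. For small $\delta$, its measure is therefore at most $-c/2$, and its norm is at most an absolute constant $L_0$.

The pair $(0,\zeta_*(t))$ is a periodic solution. When $\zeta=\zeta_*$ and $x$ is near the origin, $x$ obeys (11) exactly. This solution is therefore unstable.

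Finally, rescale time by $L/L_0$. Since $m\le4\varepsilon^{-1/2}$, the dimension is $m+7\le11\varepsilon^{-1/2}$. The contraction rate of each mode is at least
$$\frac{L}{8000\,L_0\,m\,(1+\log(1000m))}\ge c_0L\,\frac{\varepsilon^{1/2}}{\log(2/\varepsilon)}$$
for an absolute constant $c_0>0$. ∎

## 6. Conclusions

For Jacobians bounded by $L$ and transaction coefficients at most $e^\varepsilon\le e$, we have determined, up to absolute constants, how much contraction rate switching can destroy. The charge of Lu and di Bernardo has the correct order until the dwell time falls to about $L^{-1}\max\{\varepsilon^{1/2},(\varepsilon/n)^{1/3}\}$. Below that value the worst-case loss saturates at order $L\psi_n(\varepsilon)$, and a single explicit norm certifies this bound. For linear systems, the dimension is replaced by the smaller of the dimension and the number of modes.

The numerical constants have not been optimised. The exact law for two nonlinear modes also remains open: Theorem 4 matches the upper bound only up to a logarithm, and only in dimension of order $\varepsilon^{-1/2}$.

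## References

Agrachev, A. A., & Motta, M. (2023). Lyapunov exponents of linear switched systems. arXiv:2312.11317.

Ahmadi, A. A., de Klerk, E., & Hall, G. (2019). Polynomial norms. *SIAM Journal on Optimization*, 29, 399–422.

Childs, A. M., Ostrander, A., & Su, Y. (2019). Faster quantum simulation by randomization. *Quantum*, 3, 182.

Coppel, W. A. (1965). *Stability and Asymptotic Behavior of Differential Equations*. Heath.

Della Rossa, M., & Tanwani, A. (2024). Converse Lyapunov results for stability of switched systems with average dwell-time. arXiv:2405.03560.

di Bernardo, M., Liuzza, D., & Russo, G. (2011). Contraction analysis of switched systems: the case of Caratheodory systems and networks. arXiv:1110.0855.

Finet, C., Martín, M., & Payá, R. (2003). Numerical index and renorming. *Proceedings of the American Mathematical Society*, 131, 871–877.

Hespanha, J. P., & Morse, A. S. (1999). Stability of switched systems with average dwell-time. *Proceedings of the 38th IEEE Conference on Decision and Control*, 2655–2660.

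Lohmiller, W., & Slotine, J.-J. E. (1998). On contraction analysis for non-linear systems. *Automatica*, 34, 683–696.

Lu, W., & di Bernardo, M. (2015). Contraction and incremental stability of switched Carathéodory systems using multiple norms. arXiv:1502.06098.

Lutwak, E., & Zhang, G. (1997). Blaschke–Santaló inequalities. *Journal of Differential Geometry*, 47, 1–16.

Mallik, D., & Chopra, N. (2026). Commutator-driven stability bounds for periodic switching. arXiv:2607.05829.

Mejstrik, T., & Protasov, V. Yu. (2024). Stability under dwell time constraints: discretization revisited. arXiv:2402.04795.

Monmarché, P., Schreiber, S. J., & Strickler, É. (2024). Impacts of tempo and mode of environmental fluctuations on population growth: slow- and fast-limit approximations of Lyapunov exponents for periodic and random environments. arXiv:2408.11179.

Pietrus, A., & Veliov, V. M. (2009). On the discretization of switched linear systems. *Systems & Control Letters*, 58, 395–399.

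Rota, G.-C., & Strang, G. (1960). A note on the joint spectral radius. *Indagationes Mathematicae*, 22, 379–381.

Russo, G., di Bernardo, M., & Sontag, E. D. (2010). Global entrainment of transcriptional systems to periodic inputs. *PLoS Computational Biology*, 6, e1000739.
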